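# Consensus Monte Carlo without the Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus Monte Carlo averages draws from posteriors computed on separate subsets of the data. Its accuracy, and the efficiency of its importance weighted version, are usually justified by approximate normality of the local posteriors. We show that normality is not needed when the data come from the model. If the rescaled local posteriors converge in law to any limit, however skewed, multimodal or discontinuous, then consensus credible intervals have asymptotically exact frequentist coverage at almost every parameter value. In the limit, the consensus law is the exact posterior given a summary of the data, and it equals the full posterior only in the Gaussian case. A finite-sample inequality covers growing numbers of machines. We then study the limiting models, which include linear regression with arbitrary noise. For smooth local posteriors, the full posterior can be recovered with a number of draws per machine that does not depend on the number of machines, either by importance weighting or in one shot.

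## 1 INTRODUCTION

A common way to scale Bayesian computation is to split the data over $m$ machines, sample each local posterior separately, and merge the draws. Consensus Monte Carlo (CMC; Scott et al., 2016) merges them by a weighted average, which is exact for Gaussian local posteriors. Liu (2016) corrects the average by importance weighting, at the price of sending points back to the machines for likelihood evaluation. In a multimodal example, that paper observes that the law of the average can look quite unlike the global posterior and still cover it. The usefulness of the weights depends on this property, but the Bernstein–von Mises theorem does not explain it.

We show that this covering is a general phenomenon in correctly specified models. Whenever a local posterior has a limit law, the true parameter behaves, up to translation, like one more draw from it. Linear averaging preserves this symmetry. We draw three conclusions.

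1. **CMC is calibrated without normality** (Theorems 3.3 and 3.4). Non-normality costs it efficiency but not coverage.
2. **Importance weighting need not get harder as machines are added.** In the limiting models, the error that the optimal weights must correct is bounded by a Fisher information ratio, uniformly in $m$. Liu's Method I can nevertheless have weight variance exponential in $m$, and we give a method that avoids this (Theorems 3.6 and 3.7).
3. **The errors of one-shot combination need not accumulate.** For smooth local posteriors in the same models, a corrected product of kernel estimates has an error bound independent of $m$ (Theorem 3.8).

**Related Work** Winter et al. (2023) identify reliance on normality as the main limitation of one-shot methods and note the lack of large-sample theory for CMC. Alternatives include optimized aggregation maps (Rabinovich et al., 2015), affine corrections (Vyner et al., 2022), exact fusion (Dai et al., 2019), and nonparametric combination (Neiswanger et al., 2014; Carlotti et al., 2026). The last two analyses fix $m$. Carlotti et al. represent the product density as the law of the consensus given zero discrepancy. We use this representation too, together with the fact that the observed discrepancy is a typical one.

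Several ingredients are classical. Pitman (1939) identified the frequentist meaning of posteriors in location models. Le Cam (1973) showed that limit experiments are translation invariant at almost every parameter. Our Proposition 3.1 is a posterior version of that principle, and resembles the Palm property of Mörters & Preiss (1998). Exchangeability of the parameter with posterior draws underlies Cook et al. (2006). Chernozhukov & Hong (2004) prove coverage of full-data posterior intervals in nonregular models, and Singh et al. (2005) combine confidence distributions. Kernel estimation of scores is familiar from adaptive estimation (Bickel, 1982). To our knowledge, the three conclusions above are new.

**Outline** Section 2 fixes notation and recalls existing methods. Section 3 contains the results, Section 4 gives examples, and Section 5 concludes. The longest proof is in the Appendix.

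## 2 BACKGROUND AND EXISTING METHODS

The parameter $x\in\mathbb R^d$ has a locally integrable prior density $p$. Under $P_x$, the subsets $D^1,\dots,D^m$ are independent with laws $P_x^k$, where $m\ge2$. With $\pi=p^{1/m}$, the local and global posteriors are the probability densities

$$f_k(x)\propto \pi(x)\,p(D^k\mid x),\qquad f\propto\prod_k f_k,$$

which we assume exist. Machine $k$ produces independent draws $x_i^k\sim f_k$.

We write $\mathrm{TV}(a,b)=\frac12\int|a-b|$ and $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. Thus $\mathrm{TV}\le H$, and $H^2$ is subadditive over products. The Fisher information of a density is $J(a)=4\int\nabla\sqrt a\,\nabla\sqrt a^{\top}$, and its differential entropy is $\mathcal H(a)$.

**Existing Methods** CMC returns

$$\bar x_i=\sum_k w_kx_i^k,\qquad w_k=\Big(\sum_jA_j\Big)^{-1}A_k,$$

where $A_k$ is a positive definite matrix computed from $D^k$. Any pilot draws used for this purpose count as part of $D^k$. *Precision weights* take $A_k=\Sigma_k^{-1}$, where $\Sigma_k$ is the covariance of $f_k$.

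Let $g^*$ be the density of $\bar x_i$ given the data. Liu (2016) shows that the best importance weight in his construction is $f(\bar x)/g^*(\bar x)$. Since $g^*$ is hard to evaluate, his Method I uses

$$\frac{f(\bar x)}{\bar{\mathcal N}(\bar x)}\prod_k\frac{\mathcal N_k(x^k)}{f_k(x^k)},\tag{1}$$

where $\mathcal N_k$ and $\bar{\mathcal N}$ are Gaussian fits to $f_k$ and $g^*$. We take these fits to have the exact moments.

**Calibration** Let $\bar x_0$ be an additional consensus draw, and define

$$\mathrm{cal}_n(x)=\mathrm{TV}\Big(\mathcal L_x(\bar x_i-x)_{i=1}^n,\ \mathcal L_x(\bar x_i-\bar x_0)_{i=1}^n\Big),$$

where $\mathcal L_x$ is the law over both data and draws under $P_x$. Any region $\mathcal E(\bar x_1,\dots,\bar x_n)$ that moves with translations of the draws satisfies

$$|P_x(x\in\mathcal E)-P_x(\bar x_0\in\mathcal E)|\le\mathrm{cal}_n(x).\tag{2}$$

So $\mathrm{cal}_n$ bounds the gap between frequentist coverage and expected consensus probability.

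**Known Results** We use the following.

- If $\epsilon_k$ are independent random vectors and $\sum B_k\epsilon_k$ is independent of $\sum B_k'\epsilon_k$, with all matrices invertible, then every $\epsilon_k$ is Gaussian (Ghurye & Olkin, 1962).
- Stam's inequality states that $\mathcal H(a)\ge\frac12\log\det(2\pi eJ(a)^{-1})$ (see Dembo et al., 1991).
- The smallest ellipsoid containing a finite set that affinely spans $\mathbb R^d$ is unique. It is also the smallest ellipsoid containing some subset of at most $d(d+3)/2$ points (John, 1948).
- If $b\propto e^{-V}$ on a convex set where $\nabla^2V\succeq\alpha I$, then densities $a$ on that set satisfy $\mathrm{KL}(a\|b)\le\frac1{2\alpha}\int|\nabla\log(a/b)|^2a$ (see Bobkov & Ledoux, 2000).

## 3 CONSENSUS MONTE CARLO BEYOND THE GAUSSIAN CASE

Consider a sequence of models indexed by $N$, such as the subset size, with $d$, $m$ and the prior fixed.

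**Assumption A.** There are invertible matrices $R_N\to0$ with the following property. For almost every $x$ with $p(x)>0$ and every $k$, the pair

$$\tilde A_k=R_N^\top A_kR_N,\qquad \tilde f_k^x(u)=|\det R_N|\,f_k(x+R_Nu)$$

converges in law under $P_x$, in the product of the positive definite matrices and $L^1(\mathbb R^d)$.

The limit may be random and may depend on $x$ and $k$. We assume nothing about its form. For equal weights, take $A_k=(R_NR_N^\top)^{-1}$, so that only the posteriors need to converge. Such convergence is the standard conclusion for regular models and for models with jumps or cusps (Ibragimov & Has'minskii, 1981; Ghosal et al., 1995). Below, "almost every" refers to the prior.

**Proposition 3.1.** *Under Assumption A, for almost every $x$ and each $k$, the limit $(A,q)$ of $(\tilde A_k,\tilde f^x_k)$ satisfies*

$$(A,q)\overset{d}{=}(A,q(\cdot+\epsilon)),\qquad \epsilon\mid(A,q)\sim q.$$

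*Proof.* Let $x'$ be a draw from $f_k$. The measure $\pi(x)\,dx\,P^k_x(dD)\,f_k(x')\,dx'$ is symmetric in $x$ and $x'$, since its density is a function of $D$ times $f_k(x)f_k(x')$. Hence, for bounded continuous $F$ and $\omega\in C_c(\mathbb R^d)$,

$$\int\pi(x)\omega(x)\,\mathbb E_x\Big[\omega(x')\big\{F(\tilde A_k,\tilde f_k^x)-F(\tilde A_k,\tilde f_k^{x'})\big\}\Big]dx=0.$$

Write $x'=x+R_N\epsilon$. Then $\epsilon\sim\tilde f_k^x$ is tight under $P_x$, so $\omega(x')\to\omega(x)$ in probability. Also $\tilde f_k^{x'}=\tilde f_k^x(\cdot+\epsilon)$. The function

$$F^\sharp(A,q)=\int F(A,q(\cdot+z))\,q(z)\,dz$$

is bounded and continuous on probability densities. Dominated convergence therefore gives

$$\int\pi(x)\omega(x)^2\,\mathbb E_x^\infty[F-F^\sharp]\,dx=0,$$

where $\mathbb E_x^\infty$ refers to the limit law. Since $\omega$ is arbitrary, this expectation vanishes for almost every $x$. Countably many functions $F$ determine a law, which finishes the proof. □

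The proposition identifies the limit with a simple statistical model.

**Location Experiments** Independently over $k$, draw a pair $(A_k,q_k)$, and then draw $\epsilon_k\sim q_k$. Machine $k$ observes $(A_k,q_k)$ and $y_k=\theta-\epsilon_k$. The prior on $\theta$ is flat, so $f_k=q_k(\cdot-y_k)$. We call $q_k$ the *shape* and write $\mathcal S=(A_k,q_k)_{k\le m}$. By translation we take the true value to be $\theta=0$, so that

$$f_k=q_k(\cdot+\epsilon_k),\qquad x_i^k=z_i^k-\epsilon_k,\qquad z_i^k\sim q_k.$$

By Proposition 3.1, the rescaled local posteriors converge to those of a location experiment. Put $\bar\epsilon=\sum_kw_k\epsilon_k$ and $\Delta=(\epsilon_k-\epsilon_1)_{k\ge2}$. Given $\mathcal S$, let $G$ be the density of $\bar\epsilon$, and let $G(\cdot\mid\Delta)$ be its conditional density.

**Lemma 3.2.** *In a location experiment, almost surely $0<\int\prod_kf_k<\infty$, and*

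$$g^*(t)=G(t+\bar\epsilon),\qquad f(t)=G(t+\bar\epsilon\mid\Delta).\tag{3}$$

*Let $\Psi(t)\ge0$ depend on $t$, $\mathcal S$, the $y_k$ and the $z_i^k$. If it is unchanged when the same vector is added to $t$ and to every $y_k$, then*

$$\mathbb E\int\Psi(t)f(t)\,dt=\mathbb E\,\Psi(0).\tag{4}$$

*Proof.* We have $\bar x_i=\sum_kw_kz_i^k-\bar\epsilon$, which gives the formula for $g^*$. The map $(\epsilon_k)\mapsto(\bar\epsilon,\Delta)$ is a volume-preserving linear bijection. Adding $t$ to every $\epsilon_k$ adds $t$ to $\bar\epsilon$ and fixes $\Delta$. Thus $\prod_kq_k(t+\epsilon_k)$ is the joint density of $(\bar\epsilon,\Delta)$ at $(t+\bar\epsilon,\Delta)$. Its integral over $t$ is the density of $\Delta$ at its realized value, which is almost surely positive and finite. This proves (3).

Drawing $t\sim f$ and replacing each $\epsilon_k$ by $\epsilon_k+t$ resamples $\bar\epsilon$ given $\Delta$. It therefore preserves the joint law, and it turns $\Psi(0)$ into $\Psi(t)$. □

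**Theorem 3.3.** *Under Assumption A, the following hold under $P_x$ for almost every $x$.*

*(i). For every $n$, $\mathrm{cal}_n(x)\to0$.*

*(ii). For every $a\ne0$, the consensus probability $g^*\{t:a^\top t\le a^\top x\}$ converges in law to the uniform distribution on $[0,1]$. Thus consensus quantile intervals for $a^\top x$ have asymptotically exact coverage.*

*(iii). The rescaled $g^*$ converges in law in $L^1$ to the exact posterior of $\theta$ given $\mathcal S$ and $\sum_kw_ky_k$ in a location experiment. If Assumption A holds in $L^1\cap L^m$, the rescaled $f$ converges jointly to the full posterior of that experiment.*

*Proof.* Rescaling turns $w_k$ into $(\sum_j\tilde A_j)^{-1}\tilde A_k$. Convolution and invertible linear changes of variable are continuous in $L^1$, so the rescaled $g^*$ converges to $G(\cdot+\bar\epsilon)$. The summary $\bar y=\sum_kw_ky_k=\theta-\bar\epsilon$ has likelihood $G(\theta-\bar y)$, so this limit is the stated posterior. By Hölder's inequality, the normalized product is continuous on $(L^m)^m$ wherever its normalizer is positive. Lemma 3.2 now gives (iii).

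In the limit, $\bar x_i=\bar z_i-\bar\epsilon$, where $\bar\epsilon,\bar z_0,\dots,\bar z_n$ are independent draws from $G$ given $\mathcal S$. Hence $(\bar z_i-\bar\epsilon)_{i=1}^n$ and $(\bar z_i-\bar z_0)_{i=1}^n$ have the same law. By Skorokhod's representation, we may couple the rescaled $g^*$ to its limit so that their expected $L^1$ distance tends to zero. Any fixed number of draws can then be coupled to agree with probability tending to one. Since total variation is invariant under rescaling, (i) follows.

Under the same coupling, the probability in (ii) differs by $o_P(1)$ from $G\{z:a_N^\top z\le a_N^\top\bar\epsilon\}$, where $a_N=R_N^\top a$. This variable is exactly uniform. □

The same symmetry gives a finite-sample bound, which needs no limit and lets $m$ grow. Let $\kappa_x^k(u)$ be the density under $P_x$ of the errors $u_i=x_i^k-x$, $0\le i\le n$. Put $\Gamma_k(x,u)=\pi(x)\kappa^k_x(u)$.

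**Theorem 3.4.** *Let the weights be constant, or functions of within-machine differences among the draws $1,\dots,n$, such as empirical precision weights. Let $\Theta$ be open, with $\ell$-neighborhood $\Theta^\ell$. Suppose each $\sqrt{\Gamma_k(\cdot,u)}$ is locally Lipschitz on $\Theta^\ell$ for almost every $u$. Then*

$$\int_\Theta\pi\,\mathrm{cal}_n^2\le\sum_{k=1}^m\int_{\Theta^\ell}\pi(x)\Big\{\tfrac14\mathbb E_x\big[(u_0^\top\nabla_x\log\Gamma_k)^2\big]+2P_x(|u_0|>\ell)\Big\}dx,$$

*where $u$ has density $\kappa_x^k$ in the $k$-th term.*

*Proof.* The map $\sigma u=(-u_0,u_1-u_0,\dots,u_n-u_0)$ is a volume-preserving involution. Applying it on every machine fixes the weights and turns $(\bar x_i-x)_i$ into $(\bar x_i-\bar x_0)_i$. Hence

$$\mathrm{cal}_n(x)^2\le\sum_kH^2(\kappa_x^k,\kappa_x^k\circ\sigma).$$

Exchanging $x$ and $x_0^k$, as in Proposition 3.1, gives $\Gamma_k(x,u)=\Gamma_k(x+u_0,\sigma u)$. Equivalently, $\Gamma_k(x,\sigma u)=\Gamma_k(x-u_0,u)$. Therefore

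$$\pi(x)H^2(\kappa_x^k,\kappa_x^k\circ\sigma)=\int\Big(\sqrt{\Gamma_k(x,u)}-\sqrt{\Gamma_k(x-u_0,u)}\Big)^2du.$$

The set $|u_0|>\ell$ is $\sigma$-invariant and contributes at most $2\pi(x)P_x(|u_0|>\ell)$. On its complement, the integrand is almost everywhere at most

$$\int_0^1\big(u_0^\top\nabla_x\sqrt{\Gamma_k}(x-tu_0,u)\big)^2dt.$$

Integrate over $x\in\Theta$ and translate $x$ by $tu_0$. □

The derivative is taken with the errors held fixed, so it measures how fast the *error law* changes with the parameter. If it is of order one and the local posteriors have width $r$, the calibration error is $O(r\sqrt m)$. Section 4.2 gives a case where the resulting range $m\ll r^{-2}$ is sharp.

### 3.1 CHOICE OF THE CONSENSUS FUNCTION AND THE WEIGHTS

Liu (2016) allows a general consensus function $\bar x=\phi(x^1,\dots,x^m)$ and selects the linear one by a Gaussian approximation. Calibration selects it without any approximation.

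**Proposition 3.5.** *Let $\phi$ be continuous and odd, with $\phi(x^1+t,\dots,x^m+t)=\phi(x^1,\dots,x^m)+t$. If its draws have $\mathrm{cal}_1=0$ in every location experiment, then $\phi$ is linear.*

*Proof.* Take all shapes uniform on a cube centered at zero. A consensus draw is $\phi(z-\epsilon)$, where $z$ and $\epsilon$ are independent and identically distributed. Let $a(z)=\mathbb E[\phi(z-\epsilon)\mid z]$. By oddness, $\mathbb Ea=0$ and

$$\phi(z-\epsilon)=a(z)-a(\epsilon)+c(z,\epsilon),$$

where $c$ has mean zero given either argument. Consequently

$$\mathbb E|\bar x_1|^2=2\mathbb E|a|^2+\mathbb E|c|^2,\qquad \mathbb E|\bar x_1-\bar x_0|^2=2\mathbb E|a|^2+2\mathbb E|c|^2.$$

Calibration forces $c=0$. By continuity, $\phi(z-\epsilon)=\phi(z)-\phi(\epsilon)$ throughout the support. The cube is arbitrary, so $\phi$ is linear. □

We next measure what averaging loses. The divergence $\mathrm{KL}(f\|g^*)$ is the posterior mean of the logarithm of the optimal importance weight.

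**Theorem 3.6.** *Consider a location experiment, conditionally on $\mathcal S$.*

*(i). $\mathbb E\,\mathrm{KL}(f\|g^*)$ equals the mutual information between $\bar\epsilon$ and $\Delta$. It vanishes if and only if all shapes are Gaussian and the weights are the precision weights.*

*(ii). Suppose the shapes have finite covariances and Fisher informations, and use precision weights. With $\bar\Sigma=(\sum_k\Sigma_k^{-1})^{-1}$,*

$$\mathbb E\,\mathrm{KL}(f\|g^*)\le\mathbb E\,\mathrm{KL}(f\|\bar{\mathcal N})\le\tfrac12\log\det\Big(\bar\Sigma\sum_kJ(q_k)\Big).\tag{5}$$

*In particular, if $J(q_k)\preceq\gamma\Sigma_k^{-1}$ for all $k$, the bound is at most $\frac d2\log\gamma$ for every $m$.*

*(iii). If all shapes in (ii) equal one positive non-Gaussian density, then the variance of the weight (1) is at least $e^{cm}$ with probability tending to one as $m\to\infty$, for some $c>0$.*

*Proof.* (i). The identity follows from (3). If the mutual information is zero, then $\sum_kw_k\epsilon_k$ is independent of $\sum_{k<m}\epsilon_k-(m-1)\epsilon_m$. The Ghurye–Olkin theorem makes all shapes Gaussian. For Gaussian shapes, $\bar\epsilon$ is independent of $\Delta$ exactly when $w_k\Sigma_k$ does not depend on $k$.

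(ii). The density $G$ has covariance $\bar\Sigma$. By (3), the two expected divergences are

$$\mathcal H(G)-\mathbb E\mathcal H(f)\quad\text{and}\quad\tfrac12\log\det(2\pi e\bar\Sigma)-\mathbb E\mathcal H(f).$$

The first inequality holds because Gaussians maximize entropy. Since $\bigotimes_k\sqrt{q_k}\in H^1$, Fubini's theorem gives $\sqrt f\in H^1$ almost surely. Write $s_k=\nabla\log q_k$. The vectors $s_k(\epsilon_k)$ are independent and centered, so (4) gives $\mathbb EJ(f)=\sum_kJ(q_k)$. Stam's inequality and concavity of $\log\det$ finish the proof.

(iii). The weight (1) is the density of

$$P=\frac{f(\bar x)}{\bar{\mathcal N}(\bar x)}\bigotimes_k\mathcal N_k$$

with respect to $Q=\bigotimes_kf_k$. Let $\rho=\int\sqrt{f_k\mathcal N_k}<1$, and let $S$ be the set where $\bigotimes_k\mathcal N_k$ has larger density than $Q$. Then $Q(S)$ and $(\bigotimes_k\mathcal N_k)(S^c)$ are both at most $\rho^m$. By (5), $\mathrm{KL}(P\|\bigotimes_k\mathcal N_k)=\mathrm{KL}(f\|\bar{\mathcal N})=O_P(1)$. Data processing gives

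$$P(S^c)\le\frac{O_P(1)+\log2}{m\log(1/\rho)}\to0.$$

The second moment of the weight is at least $P(S)^2/Q(S)$. □

Part (i) shows that the usual justification of CMC is necessary for exactness. Under the hypotheses of Theorem 3.3(iii) in $L^1\cap L^m$, for almost every $x$, the convergence $\mathrm{TV}(f,g^*)\to0$ forces every local posterior to be asymptotically Gaussian.

### 3.2 PRACTICAL IMPLEMENTATION

We give two ways to recover the full posterior, numbered to follow the two methods of Liu (2016).

**Method III (one round of likelihood evaluation).** Form $n\ge d+1$ consensus draws, and let $\mathcal E$ be their smallest enclosing ellipsoid. Let $t_{\mathcal E}$ be the image of the standard multivariate Cauchy density under an affine map from the unit ball onto $\mathcal E$. Draw $n'$ points from $t_{\mathcal E}$ and have the machines evaluate their likelihoods there. Return the self-normalized importance sampling estimate $\hat z_h$ of $z_h=\mathbb E_f[h]$, or zero if all weights vanish.

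Its cost is governed by the volume of $\mathcal E$ relative to that of the Hellinger ball

$$B_\delta(x)=\Big\{x':p(x')\ge\tfrac12p(x),\ \sum_kH^2(P_x^k,P_{x'}^k)\le\delta\Big\}.$$

**Theorem 3.7.** *Take any model with a proper prior and true parameter $x^*\sim p$, or a location experiment with $x^*=0$. There is $c_d>0$, depending only on $d$, such that for $|h|\le1$ and $0<\delta<1$,*

$$\mathbb E|\hat z_h-z_h|\le34\delta+\frac{2d(d+3)}{n+1}+4\,\mathbb E\,\mathrm{cal}_n(x^*)+4P\big(|\mathcal E|>c_d\delta^2n'|B_\delta(x^*)|\big).$$

*Proof.* Let $v=f/t_{\mathcal E}$, and let $I(h)$ be the sample average of $vh$. Truncating $v$ at $\tau=\delta^2n'$, as in Chatterjee & Diaconis (2018), gives

$$\mathbb E|I(h)-z_h|\le\delta+2\mathbb Ef\{v>\tau\}.$$

We have $|\hat z_h-I(h)|\le|I(1)-1|$. Moreover, $\mathbb Ef\{v>\tau\}=P(v(x^*)>\tau)$ by Bayes' rule or (4). Thus

$$\mathbb E|\hat z_h-z_h|\le2\delta+4P(v(x^*)>\tau).$$

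By John's theorem, at most $d(d+3)/2$ of $n+1$ consensus draws lie outside the smallest ellipsoid of the others. Exchangeability and (2) give

$$P(x^*\notin\mathcal E)\le\frac{d(d+3)}{2(n+1)}+\mathbb E\,\mathrm{cal}_n(x^*).$$

Let $\Lambda(x')$ be the full-data likelihood ratio of $x'$ to $x^*$. For $x'\in B_\delta(x^*)$,

$$P_{x^*}(\Lambda(x')\le\tfrac14)\le4\,\mathbb E_{x^*}\big(1-\sqrt{\Lambda(x')}\big)^2\le4\delta.$$

With probability at least $1-8\delta$, we therefore have $\Lambda>1/4$ on at least half of $B_\delta(x^*)$. On that event,

$$\frac1{f(x^*)}=\int\frac{p(x')}{p(x^*)}\Lambda(x')\,dx'\ge\frac{|B_\delta(x^*)|}{16}.$$

Choose $c_d$ so that $t_{\mathcal E}\ge16c_d/|\mathcal E|$ on $\mathcal E$. Outside the two exceptional events, $v(x^*)\le|\mathcal E|/(c_d|B_\delta(x^*)|)$, which proves the bound. □

For example, take equal weights in a location experiment with $\mathbb E\operatorname{tr}\Sigma_k\le L$ and $\mathbb EH^2(q_k,q_k(\cdot+t))\le L|t|^\alpha$. For fixed $n$, we have $|\mathcal E|=O_P(m^{-d/2})$ and $|B_\delta|\ge c(\delta/m)^{d/\alpha}$. Any fixed accuracy is then reached with

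$$n=O(1),\qquad n'=O\big(m^{d(1/\alpha-1/2)}\big).\tag{6}$$

Bounded Fisher information gives $\alpha=2$, so **neither sample size grows with $m$**. Shapes of bounded variation give $\alpha=1$ and $n'=O(m^{d/2})$.

**Method IV (one shot, draws only).** Each machine sends $2n$ draws. Let $K(x)\propto\exp(-\sqrt{1+|x|^2})$ be a probability density, and put $K_\lambda=\lambda^{-d}K(\cdot/\lambda)$. Compute

$$\hat f_k=\frac1n\sum_{i\le n}K_\lambda(\cdot-x_i^k),\qquad b_k=\frac1n\sum_{i>n}\nabla\log\hat f_k(x_i^k).$$

Let $W$ be the ball of radius $T/\sqrt m$ around the consensus draw $\frac1m\sum_kx_1^k$. Return

$$\hat f(x)\propto\mathbf 1_W(x)\prod_k\hat f_k(x)\,e^{-b_k^\top x}.\tag{7}$$

This is the kernel product of Neiswanger et al. (2014) with two changes. The consensus locates the region that matters. The exponential factor makes each estimated score exactly unbiased at the true parameter, because the held-out draws are exchangeable with it.

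Let $\mathcal Q(L)$ be the class of densities with

$$\operatorname{tr}\operatorname{Cov}(q)\le L,\qquad\|\nabla q^{1/4}\|_4\le L,\qquad\|\nabla^2q\|_1\le L.$$

The middle condition bounds the fourth moment of the score. The class contains multimodal and heavy-tailed densities.

**Theorem 3.8.** *Let $0<\delta<1$, $T=\delta^{-1/2}$ and $n\ge\delta^{-30d-72}$. Take $\lambda=\delta^3$ if $m\ge\delta^{-20}$, and $\lambda=\delta^{12}$ otherwise. For every $m$ and every location experiment with shapes in $\mathcal Q(L)$,*

$$\mathbb E\,\mathrm{TV}(f,\hat f)\le C\delta,$$

*where $C$ depends only on $d$ and $L$.*

The proof is in the Appendix. The shapes may all differ, and the method does not know them.

### 3.3 FURTHER DISCUSSIONS

**The Role of the Model.** Theorem 3.8 fails for arbitrary local densities. Give every machine either $q=\mathcal N(0,I)$ or $q'\propto q\exp(\beta(\sqrt m\,x)/m)$, where $\beta$ is a fixed smooth bump. Both lie in a fixed class $\mathcal Q(L)$. Their normalized $m$-th powers stay apart in total variation, while $H^2(q,q')=O(m^{-2-d/2})$. Distinguishing them requires $n\gtrsim m^{1+d/2}$ draws per machine. Correct specification removes this dependence on $m$.

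**Limits of Calibration.** Some condition like Assumption A is necessary. If every machine observes $\lfloor Nx\rfloor$, the consensus concentrates near the midpoint of the observed cell and undercovers. Here the rescaled posterior has no limit, since the fractional part of $Nx$ oscillates. The exceptional null set is also necessary: for a normal mean restricted to $[0,\infty)$, every equally weighted consensus draw exceeds the true value $0$.

**Scope.** Theorems 3.6 and 3.8 are finite-sample statements for location experiments. For other models they describe the limit $N\to\infty$ at each fixed $m$. Theorems 3.4 and 3.7 apply to general models at finite $N$. Method IV retains a curse of dimensionality, and we have not optimized its exponent.

## 4 EXAMPLES

### 4.1 REGRESSION WITH ARBITRARY NOISE

Let $Y^k=X^kx+\xi^k$, where $X^k$ has full column rank, $\xi^k$ has any known density, and the prior is flat. Let $y_k$ be the least squares estimate. The residual vector is ancillary. Taking $q_k$ to be the conditional density of $x-y_k$ given the residuals makes this model a location experiment.

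With constant weights, or with precision weights when they exist, CMC is therefore exactly calibrated for every $x$, $m$, $d$ and subset size. This covers Student, asymmetric Laplace and mixture noise.

For a numerical instance of (5), take the shapes in Liu's toy example: Gaussian mixtures with component variance $\sigma^2$ and means in an interval of length $10$. Position them as in a location experiment. Then $J(q_k)\le\sigma^{-2}$ and $\Sigma_k\le\sigma^2+25$. At the strongly multimodal value $\sigma=0.5$, we get $\mathbb E\,\mathrm{KL}(f\|g^*)\le\frac12\log101<2.4$ for any number of machines.

### 4.2 ESTIMATING AN ENDPOINT

Give each machine $N$ observations from $\mathrm{Uniform}(0,x)$, with a flat prior on $(0,\infty)$ and equal weights. The local draws have the form

$$x_i=x\exp\Big(\frac{E_i}{N-1}-\frac EN\Big),$$

with independent standard exponentials $E,E_i$. Let $Y=\{x,x_0,\dots,x_n\}$ and $\mu=\min Y$. Integrating out the sample maximum gives

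$$\Gamma\propto\frac{\mu^{(n+2)(N-1)+1}}{\prod_{y\in Y}y^N},\qquad \partial_x\log\Gamma=N\sum_{y\in Y}\Big(\frac1\mu-\frac1y\Big)-\frac{n+1}\mu.$$

For fixed $n$ and large $N$, both this derivative and $Nu_0$ have bounded fourth moments, locally uniformly in $x$. Theorem 3.4 gives $\int_\Theta\mathrm{cal}_n^2=O(m/N^2)$ on intervals bounded away from $0$ and $\infty$. Thus CMC is calibrated when $m=o(N^2)$, although the local posteriors are asymptotically exponential.

This range is sharp. A consensus draw has bias $2x/((N+1)(N-2))$ and standard deviation $O(1/(N\sqrt m))$, so $\mathrm{cal}_n\to1$ when $m/N^2\to\infty$.

In the limit experiment with standard exponential shapes, $f$ is a shifted exponential of rate $m$. The consensus law $g^*$ is a shifted gamma density of height $O(\sqrt m)$. Order $\sqrt m$ consensus draws are therefore needed even to hit the bulk of $f$, which matches (6).

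## 5 CONCLUSION

For correctly specified models with a local limit, consensus averaging is asymptotically an exact Bayesian analysis of a summary of the data. It is calibrated whatever the shape of the local posteriors, and normality decides only whether the summary loses information. For smooth shapes, that information can be recovered with a sample size per machine that is independent of the number of machines. The optimal rate for the one-shot problem remains open.

## APPENDIX

Constants $C$ depend only on $d$ and $L$. We condition on the shapes throughout. Write

$$\hat q_k=\frac1n\sum_{i\le n}K_\lambda(\cdot-z_i^k),\qquad\psi_k=\nabla\log\hat q_k-b_k,\qquad s_k=\nabla\log q_k.$$

Then $\hat f_k=\hat q_k(\cdot+\epsilon_k)$ and $b_k=\frac1n\sum_{i>n}\nabla\log\hat q_k(z_i^k)$. Given $\hat q_k$, the held-out $z_i^k$ and $\epsilon_k$ are independent draws from $q_k$. Hence

$$\mathbb E\psi_k(\epsilon_k)=0=\mathbb Es_k(\epsilon_k).\tag{8}$$

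The kernel satisfies $|\nabla K|\le K$ and $|\nabla^jK|\le CK$ for $j\le3$. It follows that

$$|\nabla\log\hat q_k|\le\lambda^{-1},\qquad|\nabla\psi_k|\le C\lambda^{-2},\qquad|\nabla^2\psi_k|\le C\lambda^{-3}.\tag{9}$$

**Lemma A.1.** *If $q\in\mathcal Q(L)$, $0<\lambda\le1$ and $n\ge\lambda^{-5d/2-6}$, then*

$$\mathbb E\|\hat q-q\|_1\le C\lambda^2,\qquad\mathbb E|b|\le C\lambda,\qquad\mathbb E\int|\psi-s|^2q\le C\lambda^{2/3}.$$

*Proof.* Put $q_\lambda=K_\lambda*q$, $s_\lambda=\nabla\log q_\lambda$ and $\hat s=\nabla\log\hat q$. Both scores are bounded by $1/\lambda$. Symmetry of $K$ and the bound on $\nabla^2q$ give

$$\|q_\lambda-q\|_1+\lambda\|\nabla q_\lambda-\nabla q\|_1\le C\lambda^2.$$

The pointwise variances of $\hat q$ and $\lambda\nabla\hat q$ are at most $Cq_\lambda/(n\lambda^d)$. Apply Cauchy–Schwarz on the ball of radius $\lambda^{-3/2}$ about the mean of $q$, and Chebyshev's inequality outside it. This gives

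$$\mathbb E\|\hat q-q_\lambda\|_1+\lambda\,\mathbb E\|\nabla\hat q-\nabla q_\lambda\|_1\le C(\lambda^{-5d/2}/n)^{1/2}+C\lambda^3\le C\lambda^3,$$

and the first claim follows.

For densities $a>0$ and $r$, we have $r\nabla\log a-\nabla r=(\nabla a-\nabla r)+(r-a)\nabla\log a$. Combining this identity with the last two displays yields

$$\int|s_\lambda-s|q\le C\lambda,\quad\mathbb E\int|\hat s-s|q\le C\lambda,\quad\mathbb E\int|\hat s-s_\lambda|q_\lambda\le C\lambda^2.\tag{10}$$

Given $\hat q$, the vector $b$ has mean $\int(\hat s-s)q$ and total variance at most $1/(n\lambda^2)$. This proves the second claim.

Let $\chi=q^{1/4}$. Jensen's inequality gives $K_\lambda*\chi\le q_\lambda^{1/4}$, so

$$q\le8q_\lambda+8e,\qquad e=|\chi-K_\lambda*\chi|^4,\qquad\int e\le C\lambda^4.\tag{11}$$

Since $s_\lambda=K_\lambda*(sq)/q_\lambda$, Jensen's inequality also gives $\int|s_\lambda|^4q_\lambda\le\int|s|^4q\le C$. By (11), $\int|s_\lambda|^4q\le C$. Hölder's inequality and (10) now give

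$$\int|s_\lambda-s|^2q\le\Big(\int|s_\lambda-s|q\Big)^{2/3}\Big(\int|s_\lambda-s|^4q\Big)^{1/3}\le C\lambda^{2/3}.$$

From (10), (11) and $|\hat s-s_\lambda|\le2/\lambda$, we get $\mathbb E\int|\hat s-s_\lambda|^2q\le C\lambda$. Finally, $\mathbb E|b|^2\le\mathbb E\int|\hat s-s|^2q+1/(n\lambda^2)$. These three bounds prove the last claim. □

*Proof of Theorem 3.8.* We may assume that $\delta$ is small in terms of $d$ and $L$. Lemma A.1 applies to both bandwidths.

*The window.* The center of $W$ is $\frac1m\sum_k(z_1^k-\epsilon_k)$, which has second moment at most $2L/m$. By (4),

$$\mathbb Ef(W^c)=P(0\notin W)\le2L/T^2=2L\delta.\tag{12}$$

*Many machines: $m\ge\delta^{-20}$ and $\lambda=\delta^3$.* Write (7) as $\hat f\propto\mathbf 1_We^{-V}$, where $\nabla V(x)=-\sum_k\psi_k(\epsilon_k+x)$. Integration by parts and Lemma A.1 give

$$-\mathbb E\nabla\psi_k(\epsilon_k)=\mathbb E\int\psi_ks_k^\top q_k=J(q_k)+O(\delta).$$

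The Cramér–Rao inequality gives $J(q_k)\succeq\Sigma_k^{-1}\succeq I/L$. By (9) and independence,

$$P\Big(\|\nabla^2V(0)-\mathbb E\nabla^2V(0)\|>\frac m{4L}\Big)\le\frac{C}{m\lambda^4}\le C\delta^8.$$

If $0\in W$, then (9) also shows that $\nabla^2V$ varies over $W$ by at most $Cm\lambda^{-3}T/\sqrt m\le Cm\delta^{1/2}$. Together with (12), this shows that outside an event of probability $C\delta$,

$$\nabla^2V\succeq\frac m{2L}I\ \text{ on }W,\qquad f(W)\ge\tfrac12.$$

Let $f_W$ be $f$ conditioned on $W$. On the good event, the logarithmic Sobolev inequality from Section 2 gives

$$\mathrm{KL}(f_W\|\hat f)\le\frac{2L}m\int_{\mathbb R^d}|\nabla\log f+\nabla V|^2f.$$

By (4), the expectation of this integral is

$$\mathbb E\Big|\sum_k(s_k-\psi_k)(\epsilon_k)\Big|^2=\sum_k\mathbb E\int|s_k-\psi_k|^2q_k\le Cm\delta^2.$$

The cross terms vanish by independence and (8), so the factors of $m$ cancel. Pinsker's inequality and (12) give $\mathbb E\,\mathrm{TV}(f,\hat f)\le C\delta$.

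*Few machines: $m<\delta^{-20}$ and $\lambda=\delta^{12}$.* Let $\check f\propto\prod_k\hat f_k$, and condition on the $z_i^k$. By the proof of Lemma 3.2, $f$ and $\check f$ are, up to the same shift, the conditional laws of $\bar\epsilon$ given $\Delta$ under $\bigotimes_kq_k$ and $\bigotimes_k\hat q_k$. The expected total variation between conditional laws is at most twice that between the joint laws. Therefore

$$\mathbb E\,\mathrm{TV}(f,\check f)\le\sum_k\mathbb E\|\hat q_k-q_k\|_1\le Cm\lambda^2\le C\delta^4.$$

By this and (12), conditioning $\check f$ on $W$ changes it by at most $C\delta$ in expected total variation. Multiplying by $\exp(-\sum_kb_k^\top x)$ and renormalizing changes it by at most the oscillation of the exponent on $W$. The expected oscillation is at most

$$\frac{2T}{\sqrt m}\sum_k\mathbb E|b_k|\le CT\sqrt m\,\lambda\le C\delta^{3/2}.$$

Adding the three errors completes the proof. □
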